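# THE ERROR EXPONENT OF LONG TANDEMS WITH POLYNOMIALLY MANY MESSAGES IS A STAIRCASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian detection by a tandem of $n$ sensors whose messages take $n^{\alpha+o(1)}$ values. There are finitely many hypotheses and decisions, and the observations are conditionally i.i.d. with finite Kullback-Leibler divergences. We determine the optimal error exponent for every non-integer $\alpha>0$, and find that it depends only on $r=\lfloor\alpha\rfloor$. It is the value of a game built from the Hellinger transforms of $r+1$ hypotheses at a time, which are joined by an equation for the $(r+1)$st eigenvalue of a Hessian. The exponent is zero for $\alpha<1$. For ordinary $M$-ary detection, any superlinear alphabet attains the centralized exponent, however large the fixed number $M$ is. For list detection of orthogonal signals in Gaussian noise, there is a jump at every integer up to the list size. For composite hypotheses, jumps can occur at arbitrarily large integers even with only two decisions.

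**Index Terms**— Decentralized detection, tandem, finite memory, error exponent, viscosity solution.

## 1. INTRODUCTION

Let $n$ sensors be connected in series. Under hypothesis $\theta\in\{1,\dots,M\}$, which has prior probability $\pi_\theta>0$, their observations $X_1,\dots,X_n$ are i.i.d. with law $\mathbb P_\theta$. Sensor $i$ passes on a message $Y_i=\gamma_i(Y_{i-1},X_i)\in\{1,\dots,k\}$, where $Y_0$ is a constant. The functions $\gamma_i$ are arbitrary and may depend on $n$.

The last message is mapped to one of finitely many decisions. Decision $d$ is an error when $\theta$ lies in a given nonempty set $W_d$. This covers ordinary $M$-ary detection, list detection, and tests between finite composite hypotheses. We write $P_e^*(n,k)$ for the infimum of the error probability over all strategies.

Conditions under which a fixed alphabet allows the error to vanish were found in [1–3]. For two hypotheses with equivalent laws and $k=2$, Tay, Tsitsiklis and Win [4] proved that the decay is sub-exponential. They asked whether larger alphabets give exponential decay, and conjectured that no fixed alphabet does, with two hypotheses or more. The related literature on inference with finite memory is surveyed in [5]. At the other extreme, the centralized exponent is known for $M$-ary detection [6] and for general finite decision problems [7].

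The work closest to the intermediate regime is that of Wang [8]. It shows that approximating all $j$ letter frequencies of a worst-case string requires on the order of $n^{j-1}$ states. That result concerns one counting task and gives no error exponents. We know of no earlier determination of the exponent as a function of the message size, and this is our goal.

We assume throughout that the Kullback-Leibler (KL) divergences $D(\mathbb P_\theta\|\mathbb P_{\theta'})$ are all finite. Let $f_\theta$ be the density of $\mathbb P_\theta$ with respect to $\mu=\sum_\theta\mathbb P_\theta$, and let $\Delta$ be the probability simplex in $\mathbb R^M$. The observations and the decisions enter through the functions
$$h(p)=-\log\int\prod_\theta f_\theta^{p_\theta}\,d\mu\quad(p\in\Delta),\qquad g(x)=\max_d\min_{\theta\in W_d}x_\theta\quad(x\in\mathbb R^M).$$
The integral is the Hellinger transform. For each integer $r\ge0$, we show that exactly one continuous function $h_r$ on $\Delta$ satisfies
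$$\begin{cases}h_r=h&\text{on every face of dimension at most }r,\\ \lambda_{r+1}(\nabla^2h_r)=0&\text{inside every face of dimension greater than }r.\end{cases}\tag{1}$$
Here $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the Hessian along the face, and the equation holds in the viscosity sense. For a sufficiently large constant $B$, specified in Section 2, define
$$V_{r,m}=\sup_{p^1}\inf_{y^1}\cdots\sup_{p^m}\inf_{y^m}\ g\Big(\frac{y^1+\dots+y^m}{m}\Big),\tag{2}$$
where $p^j\in\Delta$, and $y^j\in[0,B]^M$ is subject to $p^j\cdot y^j\ge h_r(p^j)$. Our main result, Theorem 1, is that if $k_n=n^{\alpha+o(1)}$ with $r<\alpha<r+1$, then
$$\lim_{n\to\infty}-\frac1n\log P_e^*(n,k_n)=E_r:=\lim_{m\to\infty}V_{r,m}.$$

Thus messages of $1.99\log_2n$ bits never give a better exponent than messages of $1.01\log_2n$ bits. Moreover, $E_r$ depends on the laws only through their subfamilies of at most $r+1$ members. The first step is $E_0=0$, which contains the conjecture of [4] in the case of finite divergences.

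We also obtain explicit answers. In ordinary $M$-ary detection, the centralized exponent is attained as soon as $k_n/n\to\infty$, although there are $M-1$ likelihood ratios. For orthogonal signals of energy $\mathcal E$ in unit Gaussian noise, and lists of size $s<M$, we get $E_r=\frac{\mathcal E}{2}\cdot\frac{j}{j+1}$ with $j=\min(r,s)$.

Several of our tools come from elsewhere. Grouping sensors into blocks is used in [4]. Labeling states by extremal counts appears in [8, 9], and the trackers of Section 2 are a version of that idea. The equation in (1), and its interpretation on affine slices, are studied in [10, 11]. The steering argument of Section 4 follows [12, 13], and the cones of Section 5 adapt the voting algorithms of [14, 15]. The main new step is the pair of Lemmas 3 and 4, which show that a limit on the number of messages leads to (1).

Section 2 reduces detection to a deterministic problem. Section 3 derives (1), and Section 4 proves the main theorem. Section 5 treats the special cases, and Section 6 concludes.

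## 2. COST TRACKERS

In this section, we replace the tandem by a device that maintains a lower bound on a sum of vectors.

Vector inequalities are coordinatewise, and $x$ *dominates* $x'$ if $x\ge x'$. We write $\mathbf 1$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. The function $g$ is monotone and positively homogeneous, and $g(x+a\mathbf 1)=g(x)+a$.

Since $0<f_\theta\le1$ almost everywhere, $h$ is continuous. Let $Q_p$ be the law with density $e^{h(p)}\prod_\theta f_\theta^{p_\theta}$. For a law $Q$, let $c(Q)=(D(Q\|\mathbb P_\theta))_\theta$. When this vector is finite,
$$p\cdot c(Q)=D(Q\|Q_p)+h(p).\tag{3}$$
We have $Q_p\le e^{\max h}\sum_\theta p_\theta\mathbb P_\theta$. The function $t\log^+t$ is convex and nondecreasing, so finiteness of the divergences gives a constant $b$ with $c(Q_p)\in[0,b]^M$ for all $p$. Fix any such $b$ and put $B=b+1$.

Let $C$ be the closed convex hull of the vectors $c(Q_p)$. Its elements are called *costs*.

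**Lemma 1.** *(i) We have $h(p)=\min_{v\in C}p\cdot v$. In particular, $h$ is concave.*

*(ii) If $p\cdot x\ge h(p)$ for all $p\in\Delta$, then $x$ dominates a cost.*

*(iii) For every $\epsilon>0$, there is a finite family of laws such that each cost $v$ satisfies $c(Q)\le v+\epsilon\mathbf 1$ for some $Q$ in the family.*

*Proof.* Part (i) follows from (3). For (ii), a point outside the closed convex set $C+\mathbb R_+^M$ is strictly separated from it by some $p\in\Delta$. For (iii), cover $C$ by finitely many $\epsilon$-balls centered at convex combinations of the $c(Q_p)$. Take the corresponding mixtures of the $Q_p$, and use the convexity of divergence. □

A *tracker* of length $N$ is a sequence of finite sets $F_0=\{0\},F_1,\dots,F_N\subset\mathbb R^M$ such that
$$\text{for all }t<N,\ x\in F_t,\ v\in C,\text{ there is }x'\in F_{t+1}\text{ with }x'\le x+v.\tag{4}$$
Its *width* is $\max_t|F_t|$ and its *size* is $\sum_t|F_t|$. Its *value* is $\min_{x\in F_N}g(x)/N$, and its *speed* in direction $p$ is $\min_{x\in F_N}p\cdot x/N$. By Lemma 1(i), the speed is at most $h(p)$.

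For example, the *summing tracker* adds up the costs after rounding each down to $\epsilon\mathbb Z^M$. Its width is at most $(1+bN/\epsilon)^M$, and its speed is at least $h(p)-\epsilon$ for every $p$.

The following operations preserve (4).

- *Trimming.* Delete from $F_t$ the points not dominated by $bt\mathbf 1$, and replace the others by their positive parts. The new points lie in $[0,bt]^M$, and each dominates an old point.
- *Restarting at $x\in F_t$.* Take $\{0\}$, followed by the sets $\{x'-x:x'\in F_{t+j},\ x'\le x+bj\mathbf 1\}$ for $j=1,\dots,\ell$, where $t+\ell\le N$.
- *Passing to a face.* Deleting coordinates gives a tracker for a subfamily of the hypotheses. Conversely, by Lemma 1(ii), a tracker for a subfamily can be padded with zero coordinates.

**Lemma 2.** *(i) Let $\beta>0$. Suppose that for all large $N$ there is a tracker of length $N$, width $O(N^\beta)$, and value at least $a$. If $k_n/n^\beta\to\infty$, then $\liminf_n-\frac1n\log P_e^*(n,k_n)\ge a$.*

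*(ii) Let $k_n=n^{O(1)}$, $\epsilon>0$, $L=\lceil(\log n)^2\rceil$, and $N=\lceil n/L\rceil$. For large $n$, every strategy gives a tracker of length $N$ and width at most $k_n$. If $a$ is the value of this tracker, the error probability of the strategy is at least $(\min_\theta\pi_\theta)e^{-NL(a+3\epsilon)}$.*

*Proof.* (i) Fix $\epsilon>0$. Quantize the vector $(f_\theta(X))_\theta$ by finer and finer dyadic partitions, discarding null cells. By Hölder's inequality and bounded convergence, the functions $h$ of the quantized models increase to $h$. The convergence is uniform by Dini's theorem. Fix a quantizer that loses at most $\epsilon$. Let it have $J$ cells and induced laws $\bar{\mathbb P}_\theta$.

Group the sensors into $N=\lfloor n/L\rfloor$ blocks of a constant length $L$, chosen so that $(L+1)^J\le e^{\epsilon L}$. Let $\tau$ be the type of a quantized block. By (3) for the quantized model and Lemma 1(ii), the vector $(D(\tau\|\bar{\mathbb P}_\theta)+\epsilon)_\theta$ dominates a cost $v(\tau)$. Under $\theta$, type $\tau$ has probability at most $e^{-LD(\tau\|\bar{\mathbb P}_\theta)}$. Hence
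$$\mathbb E_\theta\,e^{Lv_\theta(\tau)}\le e^{2\epsilon L}.$$

The sensors feed the costs $v^1,\dots,v^N$ of the blocks to the tracker. A message consists of the tracker's current point and the unfinished block, so $O(n^\beta)$ values suffice. Leftover sensors forward their input.

At the final point $x$, choose a decision attaining $g(x)$. An error under $\theta$ implies $\sum_tv^t_\theta\ge x_\theta\ge aN$. By Markov's inequality, this has probability at most $e^{-NL(a-2\epsilon)}$.

(ii) Append forwarding sensors to reach length $NL$. For each message $\sigma$ that has positive probability at sensor $tL$, put into $F_t$ the vector with coordinates
$$-\frac1L\log\mathbb P_\theta(Y_{tL}=\sigma)-3\epsilon t.$$
These are finite because the laws are equivalent.

Given a cost $v$, choose $Q$ as in Lemma 1(iii). Let $\mathcal T$ be the set of blocks on which $dQ^L/d\mathbb P_\theta^L\le e^{L(v_\theta+2\epsilon)}$ for all $\theta$. The law of large numbers gives $Q^L(\mathcal T)\ge1/2$ for large $n$, uniformly in $v$.

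For each $\sigma$, there is then a message $\sigma'$ such that the blocks in $\mathcal T$ leading from $\sigma$ to $\sigma'$ have $Q^L$-measure at least $1/(2k_n)$. Since $\log(2k_n)\le\epsilon L$ for large $n$, this transition has probability at least $e^{-L(v_\theta+3\epsilon)}$ under every $\theta$. This proves (4).

Finally, take $x\in F_N$ with $g(x)=aN$. The decision made on the corresponding message is wrong for some $\theta$ with $x_\theta\le aN$, which gives the bound. □

## 3. THE OPTIMAL SPEED

In this section, we show that the best speed solves (1). Fix an integer $r\ge0$ and a number $\beta\in(r,r+1)$, and define two functions on $\Delta$.

- Take the supremum of the speeds in direction $p$ over trackers of any length $N$ and size at most $\eta N^{r+2}$. Let $\overline h(p)$ be its limit as $\eta\downarrow0$.
- Let $\underline h(p)$ be the supremum of those $a$ for which trackers of width $O(N^\beta)$ and speed at least $a$ in direction $p$ exist for all large $N$.

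Since $\beta+1<r+2$, we have $0\le\underline h\le\overline h\le h$. On a face of $\Delta$, these functions agree with the ones defined for the corresponding subfamily of hypotheses.

Trimming does not decrease the speed, so all the suprema above are $b$-Lipschitz in $p$ for the $\ell_1$ norm. Dini's theorem, and a finite net of directions, then give the following two uniform statements for every $\epsilon>0$.

**(U)** There is an $\eta>0$ with this property. For every $p$, every tracker of length $\ell$ and size at most $\eta\ell^{r+2}$ has a final point dominated by some $u\in[0,b\ell]^M$ with $p\cdot u\le(\overline h(p)+\epsilon)\ell$.

**(L)** There are constants $A$ and $\ell_0\ge2$ with this property. For every $p$ and $\ell\ge\ell_0$, some trimmed tracker of length $\ell$ and width at most $A\ell^\beta$ has speed at least $\underline h(p)-\epsilon$ in direction $p$.

A *disc* with center $q$ is a set $\{q+z:z\in S,\ |z|\le\rho\}$ contained in the relative interior of a face, where $S\subset\mathbf 1^\perp$ is a linear subspace. Its *rim* is the part with $|z|=\rho$. Let $\Pi$ be the orthogonal projection onto $S$, and let
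$$\Phi(z)=\max_{p\in\text{disc}}p\cdot z=q\cdot z+\rho|\Pi z|.$$
This function is monotone and subadditive, and $\Phi(z+a\mathbf 1)=\Phi(z)+a$. If $\Pi z\ne0$, the maximum is attained at the rim point $p=q+\rho\Pi z/|\Pi z|$. For this $p$, concavity of the square root gives
$$\Phi(z+e)\le\Phi(z)+p\cdot e+\frac{\rho|e|^2}{2|\Pi z|}.\tag{5}$$

The first lemma is a maximum principle. The idea is to place the apex of the cone $\{\Phi\le0\}$ where the tracker is sparse at every scale. One can then choose costs that keep the tracker inside the cone.

**Lemma 3.** *Consider a disc of dimension $r+1$ with center $q$, and let $y\in\mathbb R^M$. If $\overline h(p)\le p\cdot y$ on the rim, then $\overline h(q)\le q\cdot y$.*

*Proof.* We may assume that the face is $\Delta$. All entries of all points of the disc are then at least some $\kappa>0$. Fix $\epsilon>0$, and set
$$y'=y+2\epsilon\mathbf 1,\qquad G=\sqrt M\,(b+\|y'\|_\infty+2\epsilon),\qquad\delta=\min\Big\{\frac{\kappa}{4G},\frac{\epsilon}{2\rho^2G^2},\frac{\epsilon}{G^2}\Big\}.$$
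Take $\eta$ from (U). Choose $\eta_1>0$, and then $\eta_0>0$, so that
$$\eta_1(4/\delta)^{r+2}\le\eta,\qquad\eta_1^{-1/(r+2)}\ge\max\{2G,1/\delta\},\qquad3^{r+2}\eta_0<\eta_1\epsilon^{r+2}.$$
Consider a trimmed tracker of length $N$ and size at most $\eta_0N^{r+2}$. A *node* is a pair $(t,x)$ with $x\in F_t$.

*Placing the apex.* The seminorm $\|z\|_*=|q\cdot z|+\rho|\Pi z|$ equals $\max\{\Phi(z),\Phi(-z)\}$, so it is at most $\|z\|_\infty$. It is a norm on a quotient space of dimension $r+2$. Normalize volume on this space so that the unit ball has volume one.

Given an offset $w$, assign to node $(t,x)$ the position $z=x-ty'-w$. Call $w$ *good* if
$$\#\{\text{nodes with }\|z\|_*<R\}\le\eta_1R^{r+2}\quad\text{for all }R>0.\tag{6}$$
We use the covering argument of the Hardy-Littlewood maximal inequality. Each offset that is not good is the center of an open ball violating (6), and such offsets form an open set. A compact subset is covered by finitely many of these balls, and hence by the threefold dilates of a disjoint subfamily. The offsets that are not good therefore have volume at most
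$$3^{r+2}\eta_0N^{r+2}/\eta_1<(\epsilon N)^{r+2}.$$

Fix a good $w$ with $\|w-\epsilon N\mathbf 1\|_*\le\epsilon N$. The initial node has $\Phi(-w)\le0$, and $\|w\|_*\le2\epsilon N$. Using (6) for the lower bound, every node satisfies
$$\max\{2G,1/\delta\}\le\|z\|_*\le GN.$$

*Staying in the cone.* Take a node $(t,x)$ with $\Phi(z)\le0$. Put $R=\|z\|_*$ and $\ell=\lfloor\delta R\rfloor\ge\delta R/2$. We claim that if $t+\ell\le N$, then some later node also has $\Phi\le0$.

Suppose first that $\rho|\Pi z|<R/4$. Since $q\cdot z\le0$, we have $\Phi(z)=-R+2\rho|\Pi z|\le-R/2\le-G$. One application of (4) increases $\Phi$ by at most $G$, which proves the claim in this case.

Now suppose that $\rho|\Pi z|\ge R/4$. Restart the tracker at $x$, with length $\ell$. A point $u$ at its $j$th step corresponds to a node with position $z+u-jy'$, and $u\le bj\mathbf 1$. If some such $u$ has a coordinate below $-G\ell/\kappa$, then $p\cdot(u-jy')\le0$ throughout the disc, and that node has $\Phi\le0$.

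Otherwise, all these nodes have seminorm at most $R+(G/\kappa+G)\ell<2R$. By (6), the restarted tracker has size at most $\eta_1(2R)^{r+2}\le\eta\ell^{r+2}$. Apply (U) with the rim point $p$ of (5). For the resulting $u$, the vector $e=u-\ell y'$ satisfies $p\cdot e\le-\epsilon\ell$ and $|e|\le G\ell$. Thus
$$\Phi(z+e)\le-\epsilon\ell+2\rho^2G^2\ell^2/R\le0.$$
Some node at time $t+\ell$ has a position dominated by $z+e$, so the claim follows.

*Reaching the end.* Iterating the claim gives a node with $\Phi(z)\le0$ and $N-t\le\delta GN$. At this node, $q\cdot x\le t\,q\cdot y'+2\epsilon N$. Continue to time $N$ with arbitrary costs. The speed in direction $q$ is then at most
$$q\cdot y'+2\epsilon+\delta G^2\le q\cdot y+5\epsilon.$$
This holds for every trimmed tracker of size at most $\eta_0N^{r+2}$, and $\epsilon$ is arbitrary. □

The second lemma is a minimum principle in the complementary dimension. We join trackers designed for the rim directions. The block length, and with it the rounding, is proportional to the distance from the set where $\Phi$ is not smooth, as in a Whitney decomposition.

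**Lemma 4.** *(i) Consider a disc with center $q$ and codimension $r$ in a face of dimension greater than $r$. If $\underline h(p)\ge p\cdot y$ on the rim, then $\underline h(q)\ge q\cdot y$.*

*(ii) On faces of dimension at most $r$, we have $\underline h=h$.*

*Proof.* Again assume that the face is $\Delta$. For (ii), use the degenerate disc $\{q\}$, with $S=\{0\}$ and $y=h(q)\mathbf 1$. In both cases $S$ has codimension at most $r$ in $\mathbf 1^\perp$, and $h(p)\ge p\cdot y$ on the whole disc. In (i), the latter follows from $h\ge\underline h$ and the concavity of $h$.

Let $\Psi(z)=-\Phi(-z)=\min_{p\in\text{disc}}p\cdot z$. Fix $\epsilon>0$, take $\ell_0$ from (L), and set
$$y'=y-4\epsilon\mathbf 1,\qquad G=\sqrt M\,(b+\|y'\|_\infty+2\epsilon),\qquad K=\max\Big\{2G,\frac{\rho G^2}{2\epsilon},\frac{G^2}{\epsilon}\Big\}.$$

*Checkpoints.* The tracker passes through triples $(t,\ell,z)$, each representing the point $z+ty'$ at time $t$. The block length $\ell$ is a power of two that divides $t$. Starting from $(0,1,0)$, we maintain three properties:

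(a) $z\in\epsilon\ell\,\mathbb Z^M+\mathbb R\mathbf 1$ and $\Psi(z)=0$.

(b) The distance from $z$ to $\mathbb R\mathbf 1$ is at most $Gt$.

(c) $|\Pi z|\le6K\ell$. Moreover, $|\Pi z|\le5K\ell$ if $2\ell$ divides $t$, and $|\Pi z|\ge K\ell$ if $\ell>1$.

*One block.* From a checkpoint, run an auxiliary tracker of length $\ell$, translated by $z+ty'$. Let $u$ be its final point, and put $z'=z+u-\ell y'$.

If $\ell<\ell_0$, use the summing tracker. Superadditivity of $\Psi$ gives $\Psi(z')\ge3\epsilon\ell$.

If $\ell\ge\ell_0$, use the tracker from (L) for the rim point $p=q-\rho\Pi z/|\Pi z|$. Then (5), applied to $-z$, and (c) give
$$\Psi(z')\ge3\epsilon\ell-\frac{\rho G^2\ell}{2K}\ge2\epsilon\ell.$$

In either case, set the next block length to
$$\ell'=\begin{cases}\ell/2,&\text{if }\ell>1\text{ and }|\Pi z'|<2K\ell,\\2\ell,&\text{if }|\Pi z'|>4K\ell\text{ and }2\ell\text{ divides }t+\ell,\\ \ell,&\text{otherwise.}\end{cases}$$
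Round $z'$ down to $\epsilon\ell'\mathbb Z^M$. Since $\ell'\le2\ell$, this leaves $\Psi\ge0$. Then subtract the nonnegative multiple of $\mathbf 1$ that makes $\Psi=0$, and call the result $z''$. The next checkpoint is $(t+\ell,\ell',z'')$. As $z''\le z'$, condition (4) is preserved.

*The three properties.* Property (a) holds by construction. Modulo $\mathbb R\mathbf 1$, the point $z''$ is within $G\ell\le K\ell/2$ of both $z$ and $z'$. This gives (b), and it gives (c) as follows.

- After halving, $|\Pi z''|\in[K\ell/2,5K\ell/2]=[K\ell',5K\ell']$.
- After doubling, $|\Pi z''|\in[7K\ell/2,13K\ell/2]\subset[K\ell',5K\ell']$.
- If $\ell'=\ell$, then $|\Pi z''|\ge3K\ell/2$ when $\ell>1$. If $2\ell$ divides $t+\ell$, then $|\Pi z''|\le9K\ell/2$. If not, then $2\ell$ divides $t$, and $|\Pi z''|\le11K\ell/2$.

*Width.* Stop at time $N$, possibly within a block. By (b) and (c), all block lengths satisfy $\ell\le\max\{1,GN/K\}\le N$.

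Fix $t$ and $\ell$. By (a), $z$ is determined by its projection onto $\mathbf 1^\perp$, which lies in a fixed lattice scaled by $\epsilon\ell$. This projection is $O(\ell)$ along $S$, and $O(N)$ in the remaining directions, of which there are at most $r$. Hence there are $O((N/\ell)^r)$ possible values of $z$.

For each $\ell$, any given time lies in just one interval $[t,t+\ell)$ with $t$ a multiple of $\ell$. Every auxiliary tracker has width $O(\ell^\beta)$. Since $\beta>r$, the total width is
$$O\Big(\sum_{\ell=2^i\le N}(N/\ell)^r\ell^\beta\Big)=O(N^\beta).$$

*Speed.* A final point has the form $z+ty'+u$, where $u\ge0$, $q\cdot z\ge\Psi(z)=0$, and $N-t\le GN/K$. The speed in direction $q$ is therefore at least $q\cdot y'-G^2/K\ge q\cdot y-5\epsilon$. □

We recall the meaning of the equation in (1). A continuous function $\psi$ is a *subsolution* if $\lambda_{r+1}(\nabla^2\varphi(q))\ge0$ whenever $\varphi$ is $C^2$ and $\psi-\varphi$ has a local maximum at $q$. It is a *supersolution* if $\lambda_{r+1}(\nabla^2\varphi(q))\le0$ at local minima of $\psi-\varphi$. A viscosity solution is both. We use the comparison principle of Harvey and Lawson [10]; see also [11, Section 2].

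**Lemma 5.** *Let $\Omega$ be a bounded domain in a Euclidean space of dimension greater than $r$. Let $\psi_1$ be a subsolution and $\psi_2$ a supersolution in $\Omega$, both continuous on $\overline\Omega$. If $\psi_1\le\psi_2$ on $\partial\Omega$, then $\psi_1\le\psi_2$ in $\Omega$.*

**Proposition 1.** *Problem (1) has a unique continuous solution $h_r$, and $\underline h=\overline h=h_r$ for every $\beta\in(r,r+1)$.*

*Proof.* On faces of dimension at most $r$, Lemma 4(ii) gives $\underline h=\overline h=h$.

Let $q$ be interior to a face of dimension $j>r$. Suppose that $\varphi$ touches $\overline h$ from above at $q$, and that $\lambda_{r+1}(\nabla^2\varphi(q))<0$. The Hessian is then negative definite on a subspace of dimension $r+1$. On the rim of a small disc parallel to this subspace, $\overline h$ lies below the tangent plane of $\varphi$ by a positive margin. Every affine function on $\Delta$ has the form $p\cdot y$, so Lemma 3 gives $\overline h(q)<\varphi(q)$, a contradiction. Thus $\overline h$ is a subsolution.

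Similarly, suppose that $\varphi$ touches $\underline h$ from below and $\lambda_{r+1}(\nabla^2\varphi(q))>0$. The Hessian is positive definite on a subspace of dimension $j-r$, which contradicts Lemma 4(i). Thus $\underline h$ is a supersolution.

Lemma 5 and induction on the dimension of the face give $\overline h\le\underline h$. The two functions are therefore equal, and they solve (1). The same induction proves uniqueness. □

## 4. RATE OF DECAY

We now pass from the speed to the error exponent. The game (2) describes a designer who may change the direction $p$ in each of $m$ stages, after seeing the outcome of the earlier stages.

**Theorem 1.** *Suppose that all KL divergences between the hypotheses are finite, and let $r\ge0$ be an integer. The limit $E_r=\lim_mV_{r,m}$ exists, and*
$$V_{r,m}\le E_r\le V_{r,m}+B\sqrt{M/m}\quad\text{for all }m\ge1.$$
*If $\log k_n/\log n\to\alpha\in(r,r+1)$, then*
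$$\lim_{n\to\infty}-\frac1n\log P_e^*(n,k_n)=E_r.$$

*Proof.* It suffices to show, for every $m$, that all limit points of $-\frac1n\log P_e^*(n,k_n)$ lie in $[V_{r,m},V_{r,m}+B\sqrt{M/m}]$. Fix $\epsilon\in(0,1/2)$. We divide a tracker of length $N$ into $m$ stages of length $\ell=\lfloor N/m\rfloor$. The fewer than $m$ remaining steps affect the bounds on its value by $o(1)$.

*Achievability.* Choose $\beta\in(r,\alpha)$ and an $\epsilon$-optimal strategy for the maximizer in (2). In stage $j$, this strategy selects $p^j$ on the basis of $y^1,\dots,y^{j-1}$. Run the tracker given by (L) for $p^j$, translated by the current point. Let $u$ be its final point before translation.

Round $u/\ell+\epsilon\mathbf 1$ up to $\epsilon\mathbb Z^M$ to obtain $y^j$. Then $y^j\in[0,B]^M$, and Proposition 1 gives $p^j\cdot y^j\ge h_r(p^j)$. So $y^j$ is a legal move. End the stage by replacing $u$ with the vector $\ell(y^j-2\epsilon\mathbf 1)$, which it dominates.

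The number of possible histories $(y^1,\dots,y^j)$ is bounded independently of $N$. The resulting tracker thus has width $O(N^\beta)$, and its value is at least $V_{r,m}-3\epsilon-o(1)$. Lemma 2(i) gives the lower bound on the exponent.

*Converse.* Consider the tracker supplied by Lemma 2(ii). Since $\ell=n^{1-o(1)}$ and $\alpha<r+1$, every restart of length $\ell$ has size at most $1+\ell k_n=o(\ell^{r+2})$. Hence (U) applies to all these restarts when $n$ is large.

We choose points $x^j\in F_{j\ell}$, starting from $x^0=0$, while playing (2) against an $\epsilon$-optimal minimizer. Let
$$e^j=\Big(\frac{x^j}{m\ell}-\frac{y^1+\dots+y^j}{m}\Big)_+.$$
Play the $p^{j+1}\in\Delta$ proportional to $e^j$, or any direction if $e^j=0$. Let $y^{j+1}$ be the reply. By (U) and Proposition 1, we can choose $x^{j+1}\le x^j+u$, where $u\in[0,b\ell]^M$ and
$$p^{j+1}\cdot u/\ell\le h_r(p^{j+1})+\epsilon\le p^{j+1}\cdot y^{j+1}+\epsilon.$$
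The entries of $e^j$ are at most $b$, so
$$|e^{j+1}|^2\le\Big|e^j+\frac{u/\ell-y^{j+1}}{m}\Big|^2\le|e^j|^2+\frac{2Mb\epsilon}{m}+\frac{MB^2}{m^2}.$$
It follows that
$$g\Big(\frac{x^m}{m\ell}\Big)\le g\Big(\frac{y^1+\dots+y^m}{m}\Big)+|e^m|\le V_{r,m}+\epsilon+\sqrt{2Mb\epsilon+MB^2/m}.$$
This bounds the value of the tracker, up to $o(1)$. Apply Lemma 2(ii) and let $\epsilon\downarrow0$. □

The two ends of the staircase are easy to identify. Since $h$ vanishes at the vertices, $h_0=0$ and $E_0=0$. By monotonicity in $k$, the decay is sub-exponential whenever $k_n=O(n^\alpha)$ for some $\alpha<1$.

For $r\ge M-1$ we have $h_r=h$, so $E_r$ no longer depends on $r$. The summing tracker shows that this common value is at least $E_c:=\min_{v\in C}g(v)$. No centralized test has a larger exponent. To see this, apply the change of measure in Lemma 2(ii) to one block of $n$ observations, with decisions in place of messages. Thus $E_{M-1}=E_c$ is the centralized exponent.

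## 5. EXPLICIT EXPONENTS

In this section, we compute the staircase for two families of problems. We then show that its last jump can be arbitrarily late even with two decisions. The first two results share a direct construction.

**Lemma 6.** *Let $a\ge0$, and let $\mathcal K$ be a convex cone that contains $C-a\mathbf 1$ and on which $g\ge0$. Let $\Gamma\subset\mathcal K$ contain $0$ and lie in finitely many subspaces of dimension $j$. Suppose that every point of $\mathcal K$ dominates a point of $\Gamma$, and that $\|z\|_\infty\le A\max_\theta z_\theta$ on $\Gamma$, for a constant $A$. Then, for every $\epsilon>0$, there are trackers of every length $N$ with width $O(N^j)$ and value at least $a-\epsilon$.*

*Proof.* Take a maximal subset of $\Gamma$ that contains $0$ and is $\epsilon$-separated in the maximum norm. At time $t$, use points $z+t(a-\epsilon)\mathbf 1$ with $z$ in this net.

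On receiving $v$, lower $z+v-a\mathbf 1\in\mathcal K$ to a point of $\Gamma$, and move to a net point within distance $\epsilon$. This satisfies (4). The largest coordinate of $z$ grows by at most $b+\epsilon$ per step. Hence $\|z\|_\infty=O(N)$, and only $O(N^j)$ net points are reached. The value is at least $a-\epsilon$ because $g(z)\ge0$. □

In ordinary $M$-ary detection, $g(x)$ is the second smallest coordinate of $x$. The Chernoff information between two hypotheses is the maximum of $h$ on the edge of $\Delta$ that joins them.

**Proposition 2.** *Consider ordinary $M$-ary detection with distinct laws and finite KL divergences. Let $a$ be the smallest pairwise Chernoff information. If $k_n/n\to\infty$, then $-\frac1n\log P_e^*(n,k_n)\to a$. In particular, $E_r=a$ for all $r\ge1$.*

*Proof.* No test has an exponent above $a$ [6]. On the edge joining $i$ and $j$, the function $h$ vanishes at the ends and is positive in between. It therefore has a maximizer with positive weights $w_{ij}$ on $i$ and $w_{ji}$ on $j$. Let
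$$\mathcal K=\{z:w_{ij}z_i+w_{ji}z_j\ge0\text{ for all }i\ne j\}.$$
This cone contains $C-a\mathbf 1$ by Lemma 1(i). Its points have at most one negative coordinate, so $g\ge0$ on it.

Let $\Gamma$ consist of $M$ rays. The $i$th is generated by the vector with $-1$ in position $i$ and $w_{ij}/w_{ji}$ in each position $j\ne i$. A point of $\mathcal K$ with $z_i<0$ dominates $|z_i|$ times this vector. All other points of $\mathcal K$ dominate $0$. Now apply Lemma 6 and Lemma 2(i). □

This scheme stores a candidate hypothesis and a single counter. It is a weighted form of the Boyer-Moore majority vote [14].

In list detection with list size $1\le s<M$, a decision is a set of $s$ hypotheses, and it is wrong if it omits the true one. Here $g(x)$ is the $(s+1)$st smallest coordinate of $x$.

**Proposition 3.** *Suppose that the KL divergences are finite and that $h$ is invariant under permutations of the coordinates. Let $a_j$ be the value of $h$ at the barycenter of a $j$-dimensional face. For lists of size $s$, we have $E_r=a_{\min(r,s)}$.*

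*Proof.* By symmetry and concavity, $a_j$ is the maximum of $h$ on the faces of dimension at most $j$.

If $r\le s$, apply Lemma 5 face by face, with the constant $a_r$ as supersolution. This gives $h_r\le a_r$. The minimizer in (2) can then always play $a_r\mathbf 1$, so $E_r\le a_r$.

If $r>s$, retain only $s+1$ hypotheses. This cannot decrease the exponent, and every list is still wrong for one of them. On this subfamily $h_r=h\le a_s$, so $E_r\le a_s$.

For the reverse inequality, let $j=\min(r,s)$. The case $j=0$ is trivial. Otherwise, let $\mathcal K$ be the cone of vectors in which any $j+1$ coordinates have a nonnegative sum. It contains $C-a_j\mathbf 1$, and $g\ge0$ on it.

As in the Misra-Gries algorithm [15], we distinguish only $j$ coordinates at a time. Let $\Gamma$ consist of the vectors whose sorted coordinates satisfy
$$z_{(1)}+\dots+z_{(j+1)}=0,\qquad z_{(j+1)}=\dots=z_{(M)}.$$
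This subset of $\mathcal K$ lies in finitely many subspaces of dimension $j$, and $\|z\|_\infty\le j\max_\theta z_\theta$ on it. Any point of $\mathcal K$ can be lowered into $\Gamma$ by capping its coordinates at $z_{(j+1)}$ and then subtracting a nonnegative multiple of $\mathbf 1$. Lemma 6 and Lemma 2(i) give $E_r\ge a_j$. □

For example, let $\mathbb P_\theta$ be Gaussian on $\mathbb R^M$ with identity covariance, and with mean $\sqrt{\mathcal E}$ times the $\theta$th unit vector. Then $h(p)=\frac{\mathcal E}{2}(1-|p|^2)$. As $\alpha$ increases, the exponent takes the successive values
$$0,\quad\frac{\mathcal E}{4},\quad\frac{\mathcal E}{3},\quad\frac{3\mathcal E}{8},\quad\dots,\quad\frac{s\,\mathcal E}{2(s+1)},$$
with a jump at each of $\alpha=1,\dots,s$.

Finally, we show that Proposition 2 has no analogue for composite hypotheses.

**Proposition 4.** *For every $r\ge0$, there is a test between two composite hypotheses for which $E_r<E_c$. Each hypothesis consists of $r+1$ laws of full support on a finite alphabet.*

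*Proof.* Let $j=r+1$. Label the laws $1,\dots,j$ and $1',\dots,j'$, so that $g(x)=\max\{\min_ix_i,\min_ix_{i'}\}$. The observation alphabet $\mathcal A\subset\mathbb R^{2j}$ has two kinds of letters:

- all vectors $a$ with $(a_i,a_{i'})=(1-\xi_i,1+\xi_i)$ for every $i$, where $\xi\in\{1/2,1\}^j$;
- all vectors with $(a_i,a_{i'})=(0,2)$ or $(2,0)$ for one $i$, and all other entries equal to $3$.

Let $\mathbb P_\theta(a)$ be proportional to $e^{-Ta_\theta}$, where $T$ is large. The normalizing constants lie in $[1,|\mathcal A|]$. With $c_0=\log|\mathcal A|$, we thus have
$$\big|h(p)-T\min_{a\in\mathcal A}p\cdot a\big|\le c_0.\tag{7}$$
Every letter satisfies $a_i+a_{i'}\ge2$, and $a_i+2a_{l'}\ge3$ for $l\ne i$. By (7) and Lemma 1(i), every cost has $\max\{v_i,v_{l'}\}\ge T-c_0$ for all $i,l$. Hence $E_c\ge T-c_0$.

Let $q$ be the barycenter of $\Delta$. Consider the $j$-dimensional disc given by $p_i=\frac1{2j}+t_i$ and $p_{i'}=\frac1{2j}-t_i$, with $|t|\le\frac1{4j}$. Letters of the first kind give
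$$\min_ap\cdot a\le1-\tfrac32\sum_it_i-\tfrac12\sum_i|t_i|.$$
On the rim, the last term is at most $-1/(8j)$. Since $h_r\le h$, Lemma 3 yields $h_r(q)\le T(1-\frac1{8j})+c_0$.

Now take the tracker of Lemma 2(ii) for some $\alpha\in(r,r+1)$, and let $\ell=\lfloor N/2\rfloor$. By (U), for large $n$ a point of $F_\ell$ is dominated by some $u\ge0$ with
$$q\cdot u\le\ell\big(T(1-\tfrac1{8j})+c_0+1\big)\le\ell T.$$
Choose $i$ with $(u_i+u_{i'})/2\le q\cdot u$, and put $\xi=(u_i-u_{i'})/(2\ell T)\in[-1,1]$.

Apply (7) and Lemma 1(ii) to a convex combination of two letters of the second kind. This gives a cost with $v_i\le T(1-\xi)+c_0$ and $v_{i'}\le T(1+\xi)+c_0$. Feed it to the tracker for $\ell$ steps. Coordinates $i$ and $i'$ are then both at most $q\cdot u+\ell(T+c_0)$. By Lemma 2(ii),
$$E_r\le T\big(1-\tfrac1{16j}\big)+c_0+1,$$
which is less than $T-c_0$ for large $T$. □

## 6. CONCLUSION

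For finitely many hypotheses with finite KL divergences, we have found the optimal error exponent of a tandem with $n^{\alpha+o(1)}$ messages, for every non-integer $\alpha>0$. It is constant between consecutive integers, and it is determined by the boundary value problem (1) and the game (2). It rises from zero to the centralized exponent in at most $M-1$ jumps. Ordinary $M$-ary detection has just one jump, while list detection can have all $M-1$.

When $\alpha$ is a positive integer, monotonicity places the limit points of the exponent between $E_{\alpha-1}$ and $E_\alpha$. We have not determined how the transition depends on $k_n/n^\alpha$. In the settings of Propositions 2 and 3, the exponent $E_r$ is reached as soon as $k_n/n^r\to\infty$. Our general construction uses $O(n^\beta)$ messages for any chosen $\beta>r$, and it remains open whether $k_n/n^r\to\infty$ is always enough.

## 7. REFERENCES

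[1] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

[2] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 21, pp. 44–46, 1975.

[3] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, pp. 639–653, 1992.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the sub-exponential decay of detection error probabilities in long tandems," conference paper; journal version in *IEEE Trans. Inform. Theory*, vol. 54, no. 10, 2008.

[5] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[6] C. C. Leang and D. H. Johnson, "On the asymptotics of M-hypothesis Bayesian detection," *IEEE Trans. Inform. Theory*, vol. 43, pp. 280–282, 1997.

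[7] H.-Y. Park and S.-H. Lee, "Optimal regret exponents for Bayesian statistical decision problems," arXiv:2606.08895, 2026.

[8] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[9] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, "The white-box adversarial data stream model," arXiv:2204.09136, 2022.

[10] F. R. Harvey and H. B. Lawson, Jr., "Dirichlet duality and the nonlinear Dirichlet problem," *Comm. Pure Appl. Math.*, vol. 62, pp. 396–443, 2009.

[11] P. Blanc and J. D. Rossi, "Games for eigenvalues of the Hessian and concave/convex envelopes," *J. Math. Pures Appl.*, vol. 127, 2019; arXiv:1801.03383.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. New York: Springer-Verlag, 1988.

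[14] R. S. Boyer and J S. Moore, "MJRTY—A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*. Kluwer, 1991, pp. 105–117.

[15] J. Misra and D. Gries, "Finding repeated elements," *Sci. Comput. Program.*, vol. 2, pp. 143–152, 1982.
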